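\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\M}{\mathsf{M}}

\begin{document}
\title{Undecidability of Holevo Information Inequalities for Classical-Quantum Channels with Three Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starting from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}, we prove that no algorithm decides whether an affine inequality between the Holevo informations of finitely many input distributions holds for every classical-quantum channel with three input letters and an output of arbitrary finite dimension. The problem is Turing equivalent to the halting problem, the valid inequalities cannot be enumerated, and their best constants cannot be approximated. In particular, it is undecidable whether a finite table of cost-constrained capacities, given with tolerances, belongs to some three-input channel. The output dimension needed to imitate the capacity-cost function of every three-input channel to accuracy $\varepsilon$ is finite, but no computable function of $1/\varepsilon$ bounds it. For two inputs, or for three inputs and a classical output, this dimension is polynomial in $1/\varepsilon$. We also prove undecidability of the inequalities for a two-input channel whose input bit is repeated through a pure-state qubit channel.
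\end{abstract}

\section{Introduction}
A classical-quantum channel $W$ assigns a density matrix $\rho_x$ to each letter $x$ of an alphabet $\{1,\dots,n\}$. These matrices act on a common space, whose dimension $m$ is finite throughout this paper. An input distribution $p$ produces the average output $\rho_p=\sum_xp_x\rho_x$ and the Holevo information
\begin{align}
\chi_W(p)=H(\rho_p)-\sum_xp_xH(\rho_x).
\end{align}
In 1997 and 1998, Schumacher and Westmoreland \cite{sw} and Holevo \cite{holevo} identified the maximum of $\chi_W$ with the capacity. If the letter $x$ costs $s_x\geq0$ and the budget is $S\geq\min_xs_x$, one considers the capacity-cost function
\begin{align}
C_W(s,S)=\max\{\chi_W(p):s^Tp\leq S\}.
\end{align}

For a given channel this function can be computed efficiently. In 1998, Nagaoka \cite{nagaoka} adapted the algorithm of Arimoto \cite{arimoto} and Blahut \cite{blahut} to quantum outputs. In 2019, Li and Cai \cite{licai} proved that it needs at most $(\log n)/\varepsilon$ iterations for each value of the Lagrange multiplier; see also \cite{ramakrishnan}. Their iteration sees the channel only through the function $\chi_W$. Their iteration bound rests on two laws that hold in every dimension, namely that $\chi_W(p)$ and $H(p)-\chi_W(p)$ are concave (see \cite{he} for this reading). The dimension enters through the $O(m^3)$ price of a matrix logarithm. This suggests two questions. What are all the dimension-free laws of $\chi_W$? And can a channel with few inputs be replaced by one with a small output and nearly the same capacity-cost function?

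For classical channels one merges outputs with similar likelihoods, as in the construction of polar codes \cite{talvardy}. A small output then suffices, and the best constant in any proposed law can be computed. Frenkel's integral formula of 2022 \cite{frenkel} gives the same answer for quantum outputs and two inputs. For three inputs some deeper laws are known. An example is Virosztek's triangle inequality for the square root of the quantum Jensen-Shannon divergence \cite{virosztek}, which is equivalent to a family of linear inequalities in $\chi_W$.

In this paper we show that with three inputs neither question has a computable answer. The affine inequalities satisfied by $\chi_W$ in all dimensions form a set that is not recursively enumerable, so no sound effective proof system proves them all. It is undecidable whether a table of approximate values of $C_W$ comes from a channel (Theorem \ref{main}), and the output dimension needed for accuracy $\varepsilon$ has no computable bound (Theorem \ref{dim}).

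The closest earlier work that we know is that of Regev and Vidick \cite{rv}. In 2019 they used trace norm conditions to force algebraic relations between matrices, obtained an exponential dimension lower bound, and suggested that nonlocal games could give stronger bounds. In 2020, Ji, Natarajan, Vidick, Wright and Yuen \cite{mip} proved that the entangled value of a game cannot be approximated, and in 2023 Wright and Farkas \cite{wf} transferred this to prepare-and-measure experiments. In \cite{rv} and \cite{wf} the number of states grows with the structure being encoded. Exact membership in quantum correlation sets of constant size is undecidable \cite{fms}. Linear inequalities between joint Shannon entropies were shown to be undecidable in 2026 \cite{bag1,bag2}; approximation of the corresponding optimum is left open in \cite{bag1}.

Here the difficulty is that a game of any size must be stored in three states and read back from entropies of their mixtures alone. We store all its measurements in one off-diagonal block of the third state, and label them by ratios of eigenvalues of the other two states. The first terms of an entropy expansion determine these ratios, and also moments of each labelled piece. This information turns out to force a strategy.

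Section \ref{encoding} states the problems and builds the encoding. Section \ref{analysis} proves that the encoding is correct and derives the theorems.

\textbf{Notations}: Logarithms are natural, $H(\rho)=-\trace\rho\log\rho$, $h$ is the binary entropy and $D(\rho\|\sigma)$ is the relative entropy. The probability simplex is $\Delta_n$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert-Schmidt and operator norms, $X^*$ for the adjoint, and $X_\pm$ for the positive and negative parts. A sequence of matrices is bounded if its operator norms are bounded; its dimensions may grow.

\section{Encoding a game in a classical-quantum channel}\label{encoding}
We begin with the problems. An \emph{expression} is a function
\begin{align}
L(W)=c_0+\sum_{j=1}^Nc_j\chi_W(p^j)
\end{align}
with rational $c_j$ and rational $p^j\in\Delta_n$. Write $\inf L$ for its infimum over all $n$-input channels of all output dimensions. We call $L$ \emph{valid} if $\inf L\geq0$ and \emph{strict} if $\inf L>0$. A \emph{table} is a finite list of conditions $a_j<C_W(s^j,S^j)<b_j$ with rational data. It is \emph{realizable} if some channel meets all of them. Finally, $m(n,\varepsilon)$ is the least $m$ such that every $n$-input channel $W$ has a companion $W'$ of output dimension at most $m$ with $|C_W-C_{W'}|\leq\varepsilon$ for all $s,S$.

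\begin{lemma}\label{legendre}
If $p,q\in\Delta_n$ and $\delta=\frac12\sum_x|p_x-q_x|$, then
\begin{align}\label{cont}
\chi_W(q)\leq\chi_W(p)+\delta\log n+h(\delta).
\end{align}
For $R>0$, with $S$ ranging over $[\min_xs_x,\max_xs_x]$, the number
\begin{align}\label{minmax}
\min_{s\in[0,R]^n}\max_S\,[C_W(s,S)-S+s^Tp]
\end{align}
lies between $\chi_W(p)$ and $\chi_W(p)+ne^{-R}$.
\end{lemma}
\begin{proof}
Write $p=(1-\delta)w+\delta p'$ and $q=(1-\delta)w+\delta q'$ with $w,p',q'\in\Delta_n$. Concavity gives $\chi_W(p)\geq(1-\delta)\chi_W(w)$. Mixing two states adds at most $h(\delta)$ to their average entropy, so $\chi_W(q)\leq(1-\delta)\chi_W(w)+\delta\log n+h(\delta)$. This proves \eqref{cont}.

The inner maximum in \eqref{minmax} is $\max_q[\chi_W(q)+s^T(p-q)]$. By the minimax theorem, \eqref{minmax} equals $\max_q[\chi_W(q)-R\delta]$. Take $q=p$ for the lower bound. For the upper bound use \eqref{cont} and $\max_\delta[h(\delta)+\delta(\log n-R)]=\log(1+ne^{-R})$.
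\end{proof}
It follows that
\begin{align}\label{iso}
\sup_{s,S}|C_W-C_{W'}|=\max_p|\chi_W(p)-\chi_{W'}(p)|.
\end{align}
The functions $\chi_W$ are bounded and, by \eqref{cont}, equicontinuous. They therefore have a finite $\varepsilon$-net, and $m(n,\varepsilon)$ is finite.

Next we show that expressions can measure trace norms.
\begin{lemma}[{\cite{frenkel}, in the form of \cite{ht}}]\label{frenkel}
For density matrices $\rho,\sigma$,
\begin{align*}
D(\rho\|\sigma)=\int_1^\infty\!\Big[\frac{\trace(\rho-y\sigma)_+}{y}+\frac{\trace(\sigma-y\rho)_+}{y^2}\Big]dy.
\end{align*}
\end{lemma}

\begin{lemma}\label{transfer}
Let a rational $\eta>0$ be given.

(a) From $z\in\mathbb{Q}^n$ one can compute an expression that is within $\eta$ of $\|\sum_xz_x\rho_x\|_1$ for all channels.

(b) From a rational $p\in\Delta_n$ one can compute a rational affine combination of finitely many such norms that is within $\eta$ of $\chi_W(p)$ for all channels.
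\end{lemma}
\begin{proof}
(a) Write $z=\bar zp^0+v$, where $p^0$ is uniform and $\sum_xv_x=0$. By homogeneity assume $p^0\pm v\in\Delta_n$. Put $\omega=\rho_{p^0}$ and $X=\sum_xv_x\rho_x$, so that $-\omega\leq X\leq\omega$. The convex function $a\mapsto\trace(X-a\omega)_+$ equals $-a$ for $a\leq-1$ and $0$ for $a\geq1$. Hence it equals $\int(b-a)_+d\nu(b)$ for a probability measure $\nu$ on $[-1,1]$ with mean zero. It follows that $\trace(a\omega+a'X)_+=\int(a+a'b)_+d\nu$ for all real $a,a'$. Lemma \ref{frenkel} now gives, for $|t|\leq1$,
\begin{align}\label{line}
D(\omega+tX\|\omega)=\int(1+tb)\log(1+tb)\,d\nu(b).
\end{align}
The function $\chi_W(p^0+tv)$ is an affine function of $t$ minus \eqref{line}. A difference quotient in $t$ of order $l\geq2$ at $t=0$ removes the affine part. As its step tends to zero, it turns the integrand into $(-1)^l(l-2)!\,b^l$, with a computable error that is uniform in $b$. So expressions approximate every moment of $\nu$, uniformly over channels. The required norm is $\int|b+\bar z|d\nu$, and we approximate $|b+\bar z|$ by a polynomial.

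(b) Apply Lemma \ref{frenkel} to $\chi_W(p)=\sum_{x:p_x>0}p_xD(\rho_x\|\rho_p)$. The first numerator vanishes for $y\geq1/p_x$. Both numerators lie in $[0,1]$ and are $1$-Lipschitz in $y$. Truncate the integral and take a Riemann sum.
\end{proof}

From now on $n=3$ unless stated otherwise. Put $B=2\rho_3-\rho_1-\rho_2$ and
\begin{align}
Z(\alpha,\beta,\gamma)=\alpha\rho_1+\beta\rho_2+\gamma B.
\end{align}
A \emph{triple} $(\rho,\sigma,V)$ consists of two positive definite density matrices and a matrix $V$ with $\|V\|\leq1$ that maps the space of $\sigma$ to the space of $\rho$. Its channel is defined by
\begin{align}\label{block}
Z(\alpha,\beta,\gamma)=\begin{pmatrix}\alpha\rho&\gamma\rho^{1/2}V\sigma^{1/2}\\ \gamma\sigma^{1/2}V^*\rho^{1/2}&\beta\sigma\end{pmatrix}.
\end{align}
This matrix is positive semidefinite when $\alpha,\beta\geq0$ and $\gamma^2\leq\alpha\beta$. In particular $\rho_3=Z(\frac12,\frac12,\frac12)$ is a state, and for all $\delta>0$,
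\begin{align}\label{norms}
\begin{gathered}
\|\rho_1-\rho_2\|_1=2,\\
\|Z(\delta^2,1,\pm\delta)\|_1=\|Z(1,\delta^2,\pm\delta)\|_1=1+\delta^2.
\end{gathered}
\end{align}
The next lemma is a converse, in the spirit of \cite[Sec.~3]{rv}.

\begin{lemma}\label{normal}
Suppose that a sequence of channels satisfies \eqref{norms} in the limit for every rational $\delta>0$. Then there is a sequence of triples whose output states differ from the given ones by $o(1)$ in trace norm.
\end{lemma}
\begin{proof}
Let $E$ project onto the positive part of $\rho_1-\rho_2$, and let $E'=I-E$. Then $\trace E'\rho_1$ and $\trace E\rho_2$ tend to zero. Hence $\rho_1-E\rho_1E$ and $\rho_2-E'\rho_2E'$ tend to zero in trace norm.

By \eqref{norms}, $\trace Z(\delta^2,1,\pm\delta)_-\to0$. So, uniformly over projections $Q\leq E$, we have $\delta^2\pm\delta\trace QB\geq-o(1)$. Thus $\|EBE\|_1\leq2\delta+o(1)$ for every rational $\delta>0$, and $\|EBE\|_1\to0$. Likewise $\|E'BE'\|_1\to0$. The diagonal blocks of $\rho_3$ are therefore within $o(1)$ of $\rho_1/2$ and $\rho_2/2$.

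Add a small multiple of $I$ to $\rho_3$, and conjugate by $aE+a'E'$ with suitable $a,a'\to1$. This gives a positive definite state within $o(1)$ of $\rho_3$ whose diagonal blocks $\rho/2$ and $\sigma/2$ have trace $\frac12$. By positivity its off-diagonal block is $\frac12\rho^{1/2}V\sigma^{1/2}$ with $\|V\|\leq1$.
\end{proof}

In what follows $0<\alpha<1$, $\beta=1-\alpha$ and $c=\gamma^2/(\alpha\beta)$. Let $f_\tau(a)=a/(a+\tau)$. For $a,b>0$,
\begin{align}\label{ff}
\int_0^\infty f_\tau(a)f_\tau(b)\,d\tau=\frac{ab\log(b/a)}{b-a},
\end{align}
which is read as $a$ when $b=a$. For a triple define
\begin{align}
G_l(\alpha)&=\int_0^\infty\trace\big[(f_\tau(\alpha\rho)Vf_\tau(\beta\sigma)V^*)^l\big]d\tau,\label{G}\\
\Phi(\alpha,c)&=h(\alpha)-\sum_{l=1}^3\frac{c^l}{l}G_l(\alpha).\label{Phi}
\end{align}

\begin{lemma}\label{expand}
For every triple, $0\leq G_l\leq\frac12$. If $c\leq\frac12$, then
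\begin{align}\label{exp1}
|H(Z(\alpha,\beta,\gamma))-\alpha H(\rho)-\beta H(\sigma)-\Phi(\alpha,c)|\leq c^4.
\end{align}
Moreover there is $\kappa\in[-3,3]$, depending only on the triple, such that for $0\leq\gamma\leq\alpha\beta$,
\begin{align}\label{exp2}
|\chi_W(\alpha-\gamma,\beta-\gamma,2\gamma)-\kappa\gamma-\Phi(\alpha,c)|\leq c^4.
\end{align}
\end{lemma}
\begin{proof}
The matrix $A_\tau=f_\tau(\alpha\rho)Vf_\tau(\beta\sigma)V^*$ has its eigenvalues in $[0,1]$. By the Cauchy-Schwarz inequality and \eqref{ff}, $0\leq G_l\leq G_1\leq\sqrt{\alpha\beta}\leq\frac12$.

The matrices $Z=Z(\alpha,\beta,\gamma)$ and $Z_0=Z(\alpha,\beta,0)$ have the same size and trace. Integration over $\tau$, followed by a Schur complement, gives
\begin{align*}
H(Z)-H(Z_0)&=\int_0^\infty\log\frac{\det(Z+\tau)}{\det(Z_0+\tau)}\,d\tau\\
&=\int_0^\infty\log\det(I-cA_\tau)\,d\tau\\
&=-\sum_{l\geq1}c^lG_l(\alpha)/l.
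\end{align*}
Since $H(Z_0)=h(\alpha)+\alpha H(\rho)+\beta H(\sigma)$, bounding the tail proves \eqref{exp1}. Then \eqref{exp2} holds with $\kappa=H(\rho)+H(\sigma)-2H(\rho_3)$. At $\alpha=\frac12$ and $\gamma=\frac14$, the sum $\sum_lc^lG_l/l$ lies in $[0,\frac12\log\frac43]$ and $\chi_W$ lies in $[0,\log3]$. This gives $|\kappa|\leq3$.
\end{proof}

Our source of undecidability is the following theorem. The entangled value of a game is the supremum of the winning probability over finite dimensional tensor product strategies.

\begin{theorem}[{\cite[Sec.~12]{mip}}]\label{mipre}
From a Turing machine $\M$ one can compute a two-player one-round game, with finite question and answer sets, that has the following properties. If $\M$ does not halt, the entangled value is at most $\frac12$. If $\M$ halts, there is a finite dimensional projective strategy that wins with probability one and is consistent: its state $\psi$ satisfies $(Q\otimes I)\psi=(I\otimes Q)\psi$ for each of its projections $Q$.
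\end{theorem}

Let $\mathcal{Q}$ be the disjoint union of the two question sets. We may assume that every question has at least two answers. As in \cite{mrv}, form a graph whose vertex set $\mathcal{V}$ consists of the pairs (question, answer), and let $\mathcal{V}_q$ be the set of vertices with question $q$. Two distinct vertices are adjacent if they have the same question, or if they are a losing pair of answers to a pair of questions asked with positive probability. Let $d_i\geq1$ be the degree of the vertex $i$.

A \emph{column} $b$ is a vertex or an edge of this graph, and $k$ is the number of columns. A \emph{row} $a$ is a vertex or one of three symbols $0,+,-$. With $\mathbf{e}_b$ the standard basis of $\mathbb{R}^k$, define the unit vectors
\begin{align}
v_0=\frac1{\sqrt k}\sum_b\mathbf{e}_b,\qquad
v_i=\frac{\sum_{\text{edges }b\ni i}\mathbf{e}_b-d_i\mathbf{e}_i}{\sqrt{d_i+d_i^2}}
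\end{align}
for $i\in\mathcal{V}$. Each $v_i$ is orthogonal to $v_0$. For distinct vertices $i,i'$, the supports of $v_i$ and $v_{i'}$ share one column if $i,i'$ are adjacent, and are disjoint otherwise.

A \emph{slot} is a pair $e=(a,b)$ with $a\in\{0,+,-\}$, or with $a\in\mathcal{V}$ and $v_{ab}\neq0$. Choose primes $\pi_a>k$ for the rows and $\pi'_b$ for the columns, all distinct. Put $\lambda_+=\pi_+$, put $\lambda_a=1/\pi_a$ for $a\neq+$, and let
\begin{align}
\mu_b=\frac{\pi'_b}{\sum_{b'}\pi'_{b'}},\qquad r_{ab}=\frac{\mu_b}{\lambda_a}.
\end{align}
The ratios $r_e$ of different slots are different.

For a word $w=(e_1,\dots,e_{2l})$ of slots put $\theta_0=1$, $\theta_j=\theta_{j-1}r_{e_j}$ for odd $j$, and $\theta_j=\theta_{j-1}/r_{e_j}$ for even $j$. Call $w$ \emph{closed} if $\theta_{2l}=1$, and define
\begin{align}\label{K}
K_w(\alpha)=\int_0^\infty\prod_{j=0}^{l-1}f_\tau(\alpha\theta_{2j})f_\tau(\beta\theta_{2j+1})\,d\tau.
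\end{align}
Introduce an unknown $t_w\in[-1,1]$ for each closed word of length $2$, $4$ or $6$, and an unknown $y_i\in[0,1]$ for each vertex. Write $t_e^{(l)}$ for the unknown of the word that repeats the slot $e$ exactly $2l$ times. Let $\mathcal{T}$ be the rational polytope given by
\begin{align}
&t_e^{(1)}\geq0,\qquad\sum_et_e^{(1)}=\sum_er_et_e^{(1)}=1,\label{T1}\\
&t_{0b}^{(l)}=\lambda_0k^{-l}\qquad(l=1,2,3),\label{T2}\\
&t_{ib}^{(1)}=\lambda_iv_{ib}^2y_i,\qquad\sum_{i\in\mathcal{V}_q}y_i=1,\label{T3}
\end{align}
for all slots $(0,b)$, all slots $(i,b)$ with $i\in\mathcal{V}$, and all $q\in\mathcal{Q}$. We denote a point of $\mathcal{T}$ by $t$. Put
\begin{align}
G_l^t(\alpha)=\sum_{w\text{ closed},\ |w|=2l}t_wK_w(\alpha),
\end{align}
and let $\Phi^t$ be \eqref{Phi} with $G_l^t$ in place of $G_l$.

Algorithm \ref{alg} collects these conditions in a countable system of affine inequalities. The unknown $u(p)$ stands for $\chi_W(p)$, and $L(u)$ is the expression $L$ with this substitution.

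\begin{algorithm}
\caption{The system $\mathcal{L}_\M$ of a Turing machine $\M$}\label{alg}
\begin{algorithmic}[1]
\STATE Take unknowns $t\in\mathcal{T}$, $\kappa\in[-3,3]$, and $u(p)\in[0,2]$ for each rational $p\in\Delta_3$. Interleave the next two lists.
\STATE For all rational $\delta,\eta>0$ and each norm in \eqref{norms}, compute $L$ by Lemma \ref{transfer}(a). Require $L(u)$ to be within $\eta$ of the value prescribed in \eqref{norms}.
\STATE For all rational $0<\alpha<1$ and $0\leq\gamma\leq\alpha\beta$, require\\ $|u(\alpha-\gamma,\beta-\gamma,2\gamma)-\kappa\gamma-\Phi^t(\alpha,c)|\leq c^4$.
\end{algorithmic}
\end{algorithm}

The coefficients in Step 3 are computable reals and the unknowns are bounded. Each inequality can therefore be replaced by a computable sequence of rational relaxations with the same common solutions. We regard $\mathcal{L}_\M$ as a list of rational inequalities that can be enumerated from $\M$.

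\section{Undecidability analysis}\label{analysis}
We show that $\mathcal{L}_\M$ is solved by a limit of channels exactly when $\M$ halts, and then draw the consequences.

\subsection{A halting machine gives a channel}
\begin{lemma}\label{complete}
If $\M$ halts, there are a triple $(\rho,\sigma,I)$ and a point $t\in\mathcal{T}$ with $G_l=G_l^t$ for $l=1,2,3$.
\end{lemma}
\begin{proof}
Let $Q_i$, $i\in\mathcal{V}$, be the projections in Theorem \ref{mipre}. By consistency they preserve the support of the first marginal of $\psi$. For a losing pair, $(Q_iQ_{i'}\otimes I)\psi=(Q_i\otimes Q_{i'})\psi=0$. Restricting to this support, of dimension $N$, we have $\sum_{i\in\mathcal{V}_q}Q_i=I$, and $Q_iQ_{i'}=0$ for adjacent $i,i'$.

On $\mathbb{C}^k\otimes\mathbb{C}^N$ put $F_b=\mathbf{e}_b\mathbf{e}_b^T\otimes I$, $R_0=v_0v_0^T\otimes I$ and $R_i=v_iv_i^T\otimes Q_i$. The projections $R_0$ and $R_i$ are mutually orthogonal. Their complement has rank $(k-1-|\mathcal{Q}|)N\geq N$. Split it into projections $R_+$ and $R_-$, and set
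\begin{align}
\rho=\frac1N\sum_a\lambda_aR_a,\qquad\sigma=\frac1N\sum_b\mu_bF_b.
\end{align}
Then $\trace\sigma=1$. We have $\trace\rho<1$ if $R_+=0$, and $\trace\rho>1$ if $R_-=0$. The proportion that gives $\trace\rho=1$ is rational. It can be attained after tensoring all $Q_i$ with an identity matrix.

The matrices $V_{ab}=R_aF_b$ vanish outside the slots, sum to $I$, and satisfy $V_e\sigma=r_e\rho V_e$. For a word $w$ write
\begin{align}\label{word}
V_w=V_{e_1}V_{e_2}^*\cdots V_{e_{2l-1}}V_{e_{2l}}^*.
\end{align}
Expand \eqref{G} and move every factor $f_\tau$ to the left. After rescaling $\tau$ we get $G_l=\sum_w\trace(\rho V_w)K_w$. Words that are not closed contribute zero, since $V_w\rho=\theta_{2l}\rho V_w$.

Take $t_w=\operatorname{Re}\trace(\rho V_w)$ and $y_i=\trace Q_i/N$. Then \eqref{T1} follows from $\sum_eV_eV_e^*=\sum_eV_e^*V_e=I$. Conditions \eqref{T2} and \eqref{T3} follow from $R_aF_bR_a=v_{ab}^2R_a$ for $a\in\{0\}\cup\mathcal{V}$.
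\end{proof}

\subsection{A limit of channels gives nearly perfect strategies}
Throughout this subsection we fix $t\in\mathcal{T}$ and a sequence of triples such that
\begin{align}\label{hyp}
G_l(\alpha)\to G_l^t(\alpha)\quad\text{for $l=1,2,3$ and rational $\alpha$.}
\end{align}
The index of the sequence is suppressed. Put $\Omega=\rho\oplus\sigma$, let $E$ project onto the first summand, and regard $V$ as an operator on the direct sum with $V=EV(I-E)$. A bounded sequence $X$ has \emph{degree} $\theta>0$ if
\begin{align}\label{degree}
\|X\Omega^{1/2}-\sqrt\theta\,\Omega^{1/2}X\|_2\to0.
\end{align}
Degrees multiply under products and are inverted by adjoints. The projection $E$ has degree $1$.

\begin{lemma}\label{split}
We have $\trace\rho VV^*\to1$ and $\trace\sigma V^*V\to1$. There are bounded sequences $V_e=EV_e(I-E)$ of degree $r_e$ whose sum $U$ satisfies
\begin{align}\label{close}
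\|\Omega^{1/2}(V-U)\|_2+\|(V-U)\Omega^{1/2}\|_2\to0.
\end{align}
\end{lemma}
\begin{proof}
Let $V[\lambda,\mu]$ be the block of $V$ between the $\lambda$-eigenspace of $\rho$ and the $\mu$-eigenspace of $\sigma$. Following Nussbaum and Szko{\l}a \cite{ns}, let $\nu$ be the measure that puts mass $\lambda\|V[\lambda,\mu]\|_2^2$ at $r=\mu/\lambda$, summed over all $\lambda,\mu$. Then
\begin{align}\label{mass}
\int d\nu=\trace\rho VV^*\leq1,\quad\int r\,d\nu=\trace\sigma V^*V\leq1.
\end{align}
With $\Psi(z)=z/(2\sinh(z/2))$, formula \eqref{ff} gives
\begin{align*}
G_1(\alpha)=\sqrt{\alpha\beta}\int\Psi\big(\log r+\log(\beta/\alpha)\big)\sqrt r\,d\nu(r).
\end{align*}
The same formula gives $G_1^t$ if $\nu$ is replaced by the measure $\nu^t$ with mass $t_e^{(1)}$ at $r_e$.

By \eqref{mass}, the measures $\sqrt r\,d\nu$ are bounded and tight in the variable $\log r$. By \eqref{hyp}, each weak limit point has the same convolution with $\Psi$ as $\sqrt r\,d\nu^t$. The function $\Psi$ is positive and decays exponentially, so its Fourier transform is analytic with only isolated zeros. Hence $\sqrt r\,d\nu^t$ is the only limit point. By \eqref{T1}, $\nu^t$ attains both bounds in \eqref{mass}. So both integrals in \eqref{mass} tend to $1$, and the integral of $(1+r)\,d\nu$ outside any neighbourhood of the points $r_e$ tends to $0$.

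Choose smooth functions $g_e:\mathbb{R}\to[0,1]$ with disjoint compact supports and $g_e=1$ near $\log r_e$. Define
\begin{align*}
V_e[\lambda,\mu]=g_e(\log(\mu/\lambda))\,V[\lambda,\mu].
\end{align*}
If $g_e(z)=\int\hat g_e(\xi)e^{\mathrm{i}\xi z}d\xi$, then $V_e=\int\hat g_e(\xi)\rho^{-\mathrm{i}\xi}V\sigma^{\mathrm{i}\xi}d\xi$. So $\|V_e\|\leq\int|\hat g_e|$. The square of the norm in \eqref{degree} is $\int g_e(\log r)^2(\sqrt r-\sqrt{r_e})^2d\nu$. The sum of the squares of the norms in \eqref{close} is $\int(1-\sum_eg_e(\log r))^2(1+r)\,d\nu$. Both tend to zero.
\end{proof}

We now pass to a limit algebra, as is usual in modular theory. Take the unital $*$-algebra of sequences generated by $E$ and the $V_e$. After passing to a subsequence, $\varphi(X)=\lim\trace\Omega X$ exists for all its elements. If $X$ has degree $\theta$, two applications of \eqref{degree} give
\begin{align}\label{kms}
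\varphi(YX)=\theta\,\varphi(XY)\quad\text{for every }Y.
\end{align}
In particular, $\varphi(X)=0$ when $\theta\neq1$. Group the monomials of an element by degree, as $X=\sum_\theta X_\theta$. Then
\begin{align*}
\varphi(X^*X)&=\sum_\theta\varphi(X_\theta^*X_\theta),\\
\varphi(XX^*)&=\sum_\theta\theta^{-1}\varphi(X_\theta^*X_\theta).
\end{align*}
The elements with $\|X\Omega^{1/2}\|_2\to0$ form a left ideal. By these formulas it is closed under adjoints, so it is a two-sided ideal. It is therefore the kernel of the GNS representation of $\varphi$, which acts by bounded operators.

Until the proof of Theorem \ref{sound}, identities and inequalities between elements of the algebra refer to this representation. There we have two rules. An identity holds separately in each degree. A positive element $A$ with $\varphi(A)=0$ vanishes, because $\varphi(A^2)\leq\|A\|\varphi(A)$.

\begin{lemma}\label{moments}
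We have $UU^*=E$ and $U^*U=I-E$. With $V_w$ as in \eqref{word},
\begin{align}\label{limitG}
G_l(\alpha)\to\sum_{w\text{ closed},\ |w|=2l}\varphi(V_w)K_w(\alpha).
\end{align}
\end{lemma}
\begin{proof}
Since $0\leq E-VV^*\leq I$, Lemma \ref{split} gives $\|(E-VV^*)\Omega^{1/2}\|_2\to0$. Next,
\begin{align*}
(VV^*-UU^*)\Omega^{1/2}={}&V(V-U)^*\Omega^{1/2}\\
&+(V-U)U^*\Omega^{1/2}.
\end{align*}
Both terms tend to zero by \eqref{close}, after \eqref{degree} is applied to each $V_e^*$ in the second. So $UU^*=E$. The proof of $U^*U=I-E$ is the same.

For a family of matrices $A_\tau$ put $\mathcal{N}(A)=\int_0^\infty\|A_\tau\|_2^2\,d\tau$. By \eqref{ff}, for $a>0$ and any $Y$,
\begin{align}\label{N1}
\mathcal{N}(f_\tau(a\Omega)Y)=a\|\Omega^{1/2}Y\|_2^2.
\end{align}
The logarithmic mean is at most the arithmetic mean, so \eqref{ff} also gives
\begin{align*}
\int_0^\infty(f_\tau(a)-f_\tau(b))^2d\tau\leq\frac{(a-b)^2}{a+b}\leq2(\sqrt a-\sqrt b)^2.
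\end{align*}
Apply this entrywise in an eigenbasis of $\Omega$. For $X$ of degree $\theta$ we obtain
\begin{align}\label{N2}
\mathcal{N}\big(Xf_\tau(a\Omega)-f_\tau(a\theta\Omega)X\big)\to0.
\end{align}

In \eqref{G} we may write $\Omega$ for both $\rho$ and $\sigma$. Replace each $V$ by $U$, expand $U$, and move the factors $f_\tau$ to the left one at a time. The error of each step is the integrated trace of a product. One factor of this product has $\mathcal{N}\to0$, by \eqref{N1} and \eqref{close}, or by \eqref{N2}. As $2l\geq2$, there is another factor $f_\tau$, whose $\mathcal{N}$ is bounded by \eqref{N1}. The remaining factors have bounded operator norm. By the Cauchy-Schwarz inequality each error tends to zero.

What remains is $\sum_w\trace(\Omega V_w)K_w(\alpha)$. A word that is not closed has degree different from $1$, so $\varphi(V_w)=0$.
\end{proof}

The functions $K_w$ may be linearly dependent, so \eqref{limitG} need not determine every $\varphi(V_w)$. It does determine those that we need.

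\begin{lemma}\label{poles}
For every slot $e$ and $l=1,2,3$,
\begin{align}
\varphi\big((V_eV_e^*)^l\big)=t_e^{(l)}.
\end{align}
\end{lemma}
\begin{proof}
For closed words of length $2l$ put $c_w=\operatorname{Re}\varphi(V_w)-t_w$. By \eqref{hyp}, \eqref{limitG} and continuity, $\sum_wc_wK_w=0$. The integral \eqref{K} is homogeneous of degree one in $(\alpha,\beta)$, so we may replace $(\alpha,\beta)$ by $(1,z)$ with any $z>0$. The integrand becomes
\begin{align}
\prod_{j=0}^{l-1}\frac{\theta_{2j}}{\tau+\theta_{2j}}\cdot\frac{z\theta_{2j+1}}{\tau+z\theta_{2j+1}}.
\end{align}
Its residues in $\tau$ sum to zero. For all but finitely many $z$, partial fractions show that the integral is $A_w(z)\log z+B_w(z)$. Here $A_w$ and $B_w$ are rational functions with real coefficients, and $A_w$ is the sum of the residues at the distinct points $\tau=-\theta_{2j}$. Since $\log z$ is not a rational function, $\sum_wc_wA_w=0$.

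Consider the residue at $\tau=-\theta$ as a function of $z$. Suppose that $a$ of the numbers $\theta_{2j}$ equal $\theta$, and $b$ of the numbers $\theta_{2j+1}$ equal $r_e\theta$. The residue is a multiple of a derivative of order $a-1$ of the other factors. So its pole at $z=1/r_e$ has order at most $a+b-1$.

Order $2l-1$ requires $a=b=l$. Since $\theta_0=\theta_{2l}=1$ and the ratios are distinct, this means $w=(e,\dots,e)$. For that word,
\begin{align*}
A_w(z)=\binom{-l}{l-1}\frac{(zr_e)^l}{(zr_e-1)^{2l-1}},
\end{align*}
which has a pole of order exactly $2l-1$. No other word can cancel it, so its coefficient $c_w$ is zero.
\end{proof}

The rest of the argument is algebraic. Put $V_{ab}=0$ outside the slots. Both $V_{ab}V_{a'b'}^*$ and $V_{a'b'}^*V_{ab}$ have degree $(\lambda_{a'}/\lambda_a)(\mu_b/\mu_{b'})$. By unique factorization, this number determines the pair $(a,a')$ unless $a=a'$, and the pair $(b,b')$ unless $b=b'$. Separate the degrees in $UU^*=E$ and $U^*U=I-E$. We obtain $\sum_eV_eV_e^*=E$ and, for $a\neq a'$,
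\begin{align}
V_{ab}V_{a'b'}^*&=V_{a'b'}^*V_{ab}=0\qquad(b\neq b'),\label{R1}\\
\sum_bV_{ab}V_{a'b}^*&=\sum_bV_{a'b}^*V_{ab}=0.\label{R2}
\end{align}

\begin{lemma}\label{anchor}
The elements $J_b=\sqrt k\,V_{0b}$ are partial isometries. They have a common range projection $P$, with $\varphi(P)=\lambda_0$. The projections $F_b=J_b^*J_b$ are mutually orthogonal and sum to $I-E$.
\end{lemma}
\begin{proof}
Put $P_b=J_bJ_b^*$. By Lemma \ref{poles} and \eqref{T2}, $\varphi(P_b^l)=\lambda_0$ for $l=1,2,3$. So the positive element $P_b(I-P_b)^2$ vanishes, and $J_b$ is a partial isometry. By \eqref{kms}, $\varphi(F_b)=r_{0b}\lambda_0=\mu_b$.

Let $U_a=\sum_bV_{ab}$. By \eqref{R1} and \eqref{R2}, $U_aU_0^*=U_a^*U_0=0$ for $a\neq0$. Hence $U_0U_0^*U_0=UU^*U_0=U_0$, that is,
\begin{align*}
\sum_{b,b',b''}J_bJ_{b'}^*J_{b''}=k\sum_bJ_b.
\end{align*}
Take the components of degree $\mu_{b'}^2/(\mu_b\lambda_0)$, for $b'\neq b$, and of degree $\mu_b/\lambda_0$. They read
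\begin{align}
J_{b'}J_b^*J_{b'}&=0,\label{J1}\\
\sum_{b'\neq b}(J_bF_{b'}+P_{b'}J_b)&=(k-1)J_b.\label{J2}
\end{align}
Relations of this kind are familiar from Jordan triple systems \cite{nr}. Multiply \eqref{J2} by $P_b$ on the left and by $J_b^*$ on the right:
\begin{align}\label{J3}
\sum_{b'\neq b}\big(J_bF_{b'}J_b^*+P_bP_{b'}P_b\big)=(k-1)P_b.
\end{align}
The positive contraction $A=J_bF_{b'}J_b^*$ satisfies $AP_{b'}=0$ by \eqref{J1}. Hence $A=P_bAP_b\leq P_b(I-P_{b'})P_b$. So each of the $k-1$ summands in \eqref{J3} is at most $P_b$, and each must equal $P_b$. Applying $\varphi$ and \eqref{kms} gives
\begin{align}\label{J4}
\varphi(F_bF_{b'})/r_{0b}+\varphi(P_bP_{b'})=\lambda_0.
\end{align}

All these projections have degree $1$, so both values of $\varphi$ in \eqref{J4} are symmetric in $b,b'$. Exchange $b$ and $b'$. Since $r_{0b}\neq r_{0b'}$, we find $\varphi(F_bF_{b'})=0$ and $\varphi(P_bP_{b'})=\lambda_0$. Then $\varphi(F_bF_{b'}F_b)=0$ and $\varphi((P_b-P_{b'})^2)=0$, so $F_bF_{b'}=0$ and $P_b=P_{b'}$. Finally, $\sum_bF_b\leq I-E$, and $\varphi$ takes the value $1$ on both sides.
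\end{proof}

\begin{lemma}\label{pvm}
There are elements $T_i$, $i\in\mathcal{V}$, such that $\Pi_i=T_i^*T_i$ has degree $1$, $\Pi_i\Pi_{i'}=0$ for adjacent $i,i'$, and $\sum_{i\in\mathcal{V}_q}\Pi_i=P$ for every question $q$.
\end{lemma}
\begin{proof}
By \eqref{R1}, $V_{ib}F_{b'}=0$ for $b'\neq b$. So $V_{ib}=V_{ib}F_b$ by Lemma \ref{anchor}. The element $Y_{ib}=V_{ib}J_b^*$ has degree $\lambda_0/\lambda_i$ and satisfies
\begin{align}\label{Y}
Y_{ib}P=Y_{ib},\qquad Y_{ib}Y_{i'b}^*=V_{ib}V_{i'b}^*.
\end{align}
By \eqref{R2} for the rows $i$ and $0$,
\begin{align*}
-Y_{ii}=\sum_{\text{edges }b\ni i}Y_{ib}.
\end{align*}
Use the Hilbert norm $\varphi(YY^*)^{1/2}$. By Lemma \ref{poles} and \eqref{T3}, $Y_{ib}$ has norm $|v_{ib}|\sqrt{\lambda_iy_i}$. So the $d_i$ terms on the right have equal norms, and their sum has $d_i$ times that norm. They are therefore equal. Thus $Y_{ib}=v_{ib}T_i$ for all $b$, where $T_i=Y_{ii}/v_{ii}$.

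By \eqref{Y}, $T_iT_i^*=\sum_bV_{ib}V_{ib}^*\leq E$ and $T_iP=T_i$. Hence $0\leq\Pi_i\leq P$. By \eqref{kms},
\begin{align*}
\varphi(\Pi_i)=(\lambda_0/\lambda_i)\varphi(T_iT_i^*)=\lambda_0y_i.
\end{align*}
Adjacent vertices share exactly one column, so \eqref{R2} and \eqref{Y} give $T_iT_{i'}^*=0$. Hence $\Pi_i\Pi_{i'}=0$. The vertices in $\mathcal{V}_q$ are pairwise adjacent, so $\sum_{i\in\mathcal{V}_q}\Pi_i\leq P$. By \eqref{T3}, $\varphi$ takes the value $\lambda_0$ on both sides, and equality follows.
\end{proof}

\begin{theorem}\label{sound}
If some $t\in\mathcal{T}$ and some sequence of triples satisfy \eqref{hyp}, then $\M$ halts.
\end{theorem}
\begin{proof}
We return to the finite matrices. Represent $\Pi_i$ by the positive semidefinite matrices $T_i^*T_i$, and $P$ by $J_bJ_b^*$ for one fixed $b$. Put $A_q=\sum_{i\in\mathcal{V}_q}\Pi_i$ and $\xi=P\Omega^{1/2}/\|P\Omega^{1/2}\|_2$. The denominator tends to $\sqrt{\lambda_0}>0$. By Lemma \ref{pvm} and \eqref{degree}, $\|A_q\xi-\xi\|_2$ and $\|\xi A_q-\xi\|_2$ tend to zero.

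Let $g(a)=\max(a,1)^{-1/2}$. As $|g(a)-1|\leq|a-1|$, the same two limits hold with $g(A_q)$ in place of $A_q$. For $i\in\mathcal{V}_q$ put $\tilde\Pi_i=g(A_q)\Pi_ig(A_q)$. These matrices are positive semidefinite, and for each $q$ their sum is at most $I$.

Regard $\xi$ as a bipartite unit vector. Let the first player use the $\tilde\Pi_i$ and the second their transposes, each completed arbitrarily to measurements. The answers $i,i'$ then have probability at least
\begin{align*}
\trace(\xi^*\tilde\Pi_i\xi\tilde\Pi_{i'})&=\trace(\xi^*\Pi_i\xi\Pi_{i'})+o(1)\\
&=\varphi(\Pi_i\Pi_{i'})/\lambda_0+o(1).
\end{align*}
For each pair of questions that can be asked, these limits sum to $1$ and vanish on losing answers. So the entangled value is $1$, and $\M$ halts by Theorem \ref{mipre}.
\end{proof}

\subsection{The inequalities are undecidable}
\begin{theorem}\label{main}
For classical-quantum channels with three inputs and unrestricted finite output dimension, the following hold.

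(a) No recursively enumerable set of valid expressions contains all the strict ones.

(b) No algorithm computes $\inf L$ to within $1$ for every expression $L$.

(c) Validity of an expression and realizability of a table are each Turing equivalent to the halting problem.
\end{theorem}
\begin{proof}
Restrict each $\chi_W$ to the rational points of $\Delta_3$. Let $\mathcal{K}$ be the closure of these functions under pointwise convergence. It is compact. It is also convex, because the channel with outputs $\theta\rho_x\oplus(1-\theta)\rho'_x$ has Holevo information $\theta\chi_W+(1-\theta)\chi_{W'}$.

We claim that $\mathcal{L}_\M$ has a solution with $u\in\mathcal{K}$ if and only if $\M$ halts. If it halts, the triple of Lemma \ref{complete} gives a solution, by \eqref{norms} and \eqref{exp2}.

Conversely, let $(u,t,\kappa)$ be a solution, and take a sequence of channels with $\chi_W\to u$. By Step 2 of Algorithm \ref{alg}, it satisfies \eqref{norms} in the limit. Replace it by the triples of Lemma \ref{normal}. By Lemma \ref{transfer}(b), their Holevo informations still tend to $u$. Pass to a subsequence on which the bounded numbers of Lemma \ref{expand} converge, namely the linear coefficient and each $G_l(\alpha)$ with $\alpha$ rational.

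Fix $\alpha$. Step 3 and the limit of \eqref{exp2} approximate $u(\alpha-\gamma,\beta-\gamma,2\gamma)$ by two polynomials in $\gamma$ of degree at most $6$, each with error $O(\gamma^8)$. The polynomials must coincide. This is \eqref{hyp}, so $\M$ halts by Theorem \ref{sound}. The claim is proved.

(a) Let $\mathcal{I}$ be a set of valid expressions containing all the strict ones. By separation, a function $u$ with values in $[0,2]$ belongs to $\mathcal{K}$ exactly when $L(u)\geq0$ for all $L\in\mathcal{I}$. Add these inequalities to $\mathcal{L}_\M$. The enlarged system is infeasible exactly when $\M$ does not halt. By compactness, this happens exactly when a finite part of it is infeasible, which linear programming detects. An enumeration of $\mathcal{I}$ therefore yields an enumeration of the machines that do not halt. So $\mathcal{I}$ is not recursively enumerable, and the halting problem is decidable with an oracle for $\mathcal{I}$.

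(b) By scaling $L$, such an algorithm would compute $\inf L$ to any accuracy. It would then enumerate the strict expressions.

(c) Invalid expressions and realizable tables can be enumerated by searching over channels with rational real and imaginary parts. So both problems reduce to halting. The proof of (a) reduces halting to validity.

Now suppose we have an oracle for tables. Given $p$ and $\eta>0$, take $R$ with $3e^{-R}\leq\eta$ in \eqref{minmax}. Restrict $s$ and $S$ to rational grids of mesh at most $\eta$ that contain the endpoints. Each restriction changes the value by at most $\eta$; for $S$ this follows by rounding upwards. So $\chi_W(p)$ is within $3\eta$ of a $1$-Lipschitz function, in the maximum norm, of finitely many values of $C_W$.

Do this for every $p^j$ in an expression $L$. Cover $[0,2]$ by finitely many open rational intervals of length $\eta$, and ask the oracle which assignments of intervals to these values are realizable. Minimizing over the realizable assignments computes $\inf L$ to within $4\eta\sum_{j\geq1}|c_j|$. We can thus enumerate the strict expressions, and decide halting as in (a).
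\end{proof}

The same argument applies to two inputs once the input bit is repeated, which is a basic operation in information combining \cite{hr}. For a two-input channel $W$, let $\chi_W(\alpha;c)$ be the Holevo information of the states $\rho_x\otimes|\psi_x\rangle\langle\psi_x|$ with probabilities $(\alpha,1-\alpha)$. Here $\psi_1,\psi_2$ are qubit states with $|\langle\psi_1|\psi_2\rangle|^2=c$.

\begin{theorem}\label{binary}
Consider rational affine combinations of the values $\chi_W(\alpha;c)$ at rational $0<\alpha<1$ and $0\leq c\leq1$, over two-input channels of unrestricted finite output dimension. Parts (a) and (b) of Theorem \ref{main} hold for them, and their validity is Turing equivalent to the halting problem.
\end{theorem}
\begin{proof}
By continuity it suffices to consider positive definite $\rho_1,\rho_2$. We may take $\langle\psi_1|\psi_2\rangle=\sqrt c$. The average output is $AA^*$, where
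\begin{align*}
A=\big(\sqrt\alpha\,\rho_1^{1/2}\otimes|\psi_1\rangle,\ \sqrt\beta\,\rho_2^{1/2}\otimes|\psi_2\rangle\big).
\end{align*}
The matrix $A^*A$ has the same entropy, and it is \eqref{block} for the triple $(\rho_1,\rho_2,I)$ with $\gamma=\sqrt{\alpha\beta c}$. By \eqref{exp1}, $|\chi_W(\alpha;c)-\Phi(\alpha,c)|\leq c^4$ for $c\leq\frac12$.

Use the system consisting of $t\in\mathcal{T}$ and $|u(\alpha;c)-\Phi^t(\alpha,c)|\leq c^4$ for rational $\alpha$ and rational $c\leq\frac12$. By Lemma \ref{complete} and Theorem \ref{sound}, a limit of channels solves it exactly when $\M$ halts. Direct sums again give convexity, and the rest of the proof of Theorem \ref{main} is unchanged.
\end{proof}

\subsection{The size of the output}
\begin{theorem}\label{dim}
For each $n\geq3$, no computable function $g$ satisfies $m(n,1/j)\leq g(j)$ for all positive integers $j$.
\end{theorem}
\begin{proof}
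Repeating a letter and using \eqref{iso} shows that $m(n,\varepsilon)\geq m(3,\varepsilon)$, so take $n=3$. The minimum of an expression $L$ over channels of output dimension $g(j)$ can be computed to any accuracy by a finite net. By \eqref{iso}, it is within $\sum_{l\geq1}|c_l|/j$ of $\inf L$. This contradicts Theorem \ref{main}(b).
\end{proof}

\begin{corollary}
There is no computable function $g$ such that, for every $j$, every real three-dimensional space of matrices with the trace norm embeds linearly into the complex $g(j)\times g(j)$ matrices with the trace norm and distortion at most $1+1/j$.
\end{corollary}
\begin{proof}
Suppose that $g$ exists. An infimum over channels may be restricted to linearly independent $\rho_1,\rho_2,\rho_3$, since these are dense in every dimension $m\geq2$. Let $A_x$ be the image of $\rho_x$ under an embedding that multiplies norms by factors in $[1,1+1/j]$. After multiplication by a unitary, $\sum_xA_x\geq0$. Then $\sum_x(\|A_x\|_1-\operatorname{Re}\trace A_x)\leq3/j$.

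The polar decomposition and the Cauchy-Schwarz inequality give
\begin{align*}
\big\|A-|A|\big\|_1^2\leq2\|A\|_1(\|A\|_1-\operatorname{Re}\trace A).
\end{align*}
So the states $|A_x|/\|A_x\|_1$ reproduce each $\|\sum_xz_x\rho_x\|_1$ to within $O(j^{-1/2})\sum_x|z_x|$, with an absolute constant. By Lemma \ref{transfer}(b), $\inf L$ could then be approximated by a search in a computable dimension, contrary to Theorem \ref{main}(b).
\end{proof}

\begin{remark}[Three inputs are necessary]
For two inputs apply \eqref{line} with $X=(\rho_1-\rho_2)/2$. With $\ell(a)=a\log a$ and $t=p_1-p_2$, it gives
\begin{align*}
\chi_W(p)=\int\big[p_1\ell(1+b)+p_2\ell(1-b)-\ell(1+tb)\big]d\nu(b).
\end{align*}
Move the mass of $\nu$ to neighbouring points of a grid of mesh $2/N$, preserving its mean. The new measure $\nu'$ defines a classical channel with transition probabilities $(1\pm b)\nu'(b)$. The Holevo information changes by $O(N^{-1}\log N)$, uniformly in $p$. So $m(2,\varepsilon)=O(\varepsilon^{-1}\log\varepsilon^{-1})$, and $\inf L$ is computable to any accuracy. This is a direct consequence of \cite{frenkel}; see \cite{heinavaara} for a general theorem on pairs of Hermitian matrices.

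For a classical channel with three inputs, merge the outputs whose normalized likelihood vectors lie in the same cell of a grid on the triangle. The same estimate shows that $O(\varepsilon^{-2}\log^2\varepsilon^{-1})$ outputs suffice.
\end{remark}

\begin{remark}[Scope]
By density, Theorems \ref{main} and \ref{dim} also hold for channels with linearly independent outputs, the class singled out in \cite{licai} for fast convergence. There is no conflict with that work: the capacity-cost function of a given channel is computable, and our theorems concern the set of all such functions. Our expressions have a constant term, and our reductions are Turing reductions. We have not proved Theorem \ref{main} for expressions with $c_0=0$, nor have we proved many-one completeness.
\end{remark}

\end{document}
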